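# A Short Proof of the Adaptive Regret Bound for Universal Switching FIR Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Moon's theorem that his universal switching finite-impulse-response (FIR) filter has adaptive expected regret $O(\log^2 n)$ on every bounded signal of length $n$. Earlier analyses of this problem make the individual losses exp-concave, either through an exponential eigenvalue bound or by changing the losses and the filter. We omit that step. One second-order inequality shows that the normalizer of the exponential weights has mean at most one, and what remains is telescoping and Chebyshev's inequality. For filters of order $d$, the proof gives $O(k\log n)$ for every block length $k\ge 2d$. Moon's choice $k=\log n$ yields his theorem, and $k=2d$ yields $O(\log n)$.**

***Index Terms*—Adaptive regret, exponential weights, FIR MMSE filtering, switching experts, universal filter.**

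## I. Introduction

A filter that has no statistical model of the clean signal must learn its coefficients from the noisy data. Moon and Weissman [1] showed that, when the noise variance is known, this costs only $O(\log n)$ in total expected squared error relative to the best fixed FIR filter. Moon [2] then treated signals whose character changes over time. His filter restarts a least-squares estimator on every block of $k=\log n$ samples and averages the copies with the weights of Hazan and Seshadhri [3] (see also [4]). Its regret is $O(\log^2 n)$ on every time interval [2, Theorem 1].

The proof in [2] rests on exp-concavity of the block losses. Their exp-concavity constants are random, so the proof needs an exponential bound on the smallest eigenvalue of a random matrix and a lemma comparing different learning rates. It also imports the regret analyses of [1] and [3].

The closest other work, and the simplest earlier treatment we know, is that of Garber and Hazan [5], who obtain $O(\log n)$ for a different filter. They add a data-dependent quadratic term to each block loss and prove a lemma transferring regret back to the original losses. They then use strong convexity and exp-concavity of the new losses to analyze an average of gradient-descent filters. Their result does not cover the filter of [2].

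In this correspondence, we analyze the filter of [2] itself, with its own losses and learning rate. A single inequality, (10) below, replaces the exp-concavity argument of [2], and likewise the modified losses and transfer lemma of [5]. A closed form, (6), reduces the analysis of the least-squares estimators to one variance computation. No result from the references is used in the proof.

Several of the ideas have earlier sources. The unbiased loss estimate and the case split according to the conditioning of the Gram matrix come from [1]. The use of the last $k-d+1$ samples of a block, and the choice $k=2d$, come from [5]. That exponential weights need curvature only in the mean is an idea of Juditsky, Rigollet, and Tsybakov [6], developed in [7] and [8]. The two telescoping arguments are standard; see [9] for following the leader, and [3], [10] for the weights.

Section II fixes the setting. Section III describes the filter and contains the whole proof, and Section IV concludes.

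## II. Notation and Problem Setting

### A. Notations

We observe $Y_t=x_t+N_t$ for $1\le t\le n$. The signal $x^n\in[-K,K]^n$ is arbitrary and deterministic. The $N_t$ are bounded and i.i.d., with mean zero and known variance $\sigma^2>0$. Let $B$ be a constant with $|Y_t|\le B$ for all such signals, and set $Y_t=0$ for $t\le0$. Write
$$Y^t=(Y_1,\dots,Y_t),\qquad \mathbf Y_t=[Y_t,\dots,Y_{t-d+1}]^T,\qquad \mathbf e=[1,0,\dots,0]^T\in\mathbb R^d.$$
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the positive semidefinite order. Logarithms are natural.

### B. Problem Setting

The squared error of the coefficient vector $\mathbf u\in\mathbb R^d$ at time $t$ is $\Lambda_t(\mathbf u)=(x_t-\mathbf u^T\mathbf Y_t)^2$. A filter $\{\hat X_t(Y^t)\}$ has *adaptive expected regret*
$$R_{\mathrm A}(n)=\max_{1\le r\le s\le n}\ \sup_{\mathbf u\in\mathbb R^d}\ \sum_{t=r}^sE\Big[\big(x_t-\hat X_t(Y^t)\big)^2-\Lambda_t(\mathbf u)\Big].\tag{1}$$
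Its regret against the best switching FIR filter with $m$ segments is at most $mR_{\mathrm A}(n)$.

As prescribed in the remark after [2, Lemma 1], the filter's coefficients are projected onto a ball $\mathcal U=\{\mathbf u:\|\mathbf u\|\le R\}$. The radius is left unspecified there, and we allow any $R\ge1$. No smaller radius works for every $K$: for $d=1$ and $x_t\equiv K$, the best coefficient is $K^2/(K^2+\sigma^2)$. The competitor $\mathbf u$ in (1) is unrestricted.

## III. Main Results

### A. Two Preliminary Lemmas

Block $i$ consists of the times $ik\le t<(i+1)k$. We write $E_i$ for conditional expectation given $Y^{ik-1}$, the observations before that block. All three lemmas below assume $k\ge2d$.

*Definition 1:* The estimated loss is $\ell_t(\mathbf u)=(Y_t-\mathbf u^T\mathbf Y_t)^2+2\sigma^2\mathbf e^T\mathbf u$. For $i\ge1$, let $f_i$ and $H_i$ be the averages of $\ell_t$ and of $\mathbf Y_t\mathbf Y_t^T$ over block $i$. Since $Y_t=\mathbf e^T\mathbf Y_t$,
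$$f_i(\mathbf u)=(\mathbf u-\mathbf e)^TH_i(\mathbf u-\mathbf e)+2\sigma^2\mathbf e^T\mathbf u.\tag{2}$$
Let $G$ be the supremum of $\|\nabla f_i(\mathbf u)\|$ over $\mathbf u\in\mathcal U$ and all blocks, signals, and noise values.

*Remark:* $G^2$ is the constant $B_f$ of [2]; any larger constant would also do. Since $\|H_i\|_F\le dB^2$, we have $G\le2(R+1)dB^2+2\sigma^2$ for all $k$ and $n$.

The first lemma collects the moment computations.

*Lemma 1:*

a) If $\mathbf w\in\mathcal U$ is a function of $Y^{t-1}$, then $E\ell_t(\mathbf w)=E\Lambda_t(\mathbf w)+\sigma^2$.

b) If $\mathbf u\notin\mathcal U$ and $t\ge d$, then $E\Lambda_t(\mathbf u)\ge E\Lambda_t(\mathbf e)$.

c) For $i\ge1$, $EH_i\succeq\sigma^2I$ and $E_iH_i\succeq\frac{\sigma^2}{2}I$.

*Proof:* a) We have $\ell_t(\mathbf w)-\Lambda_t(\mathbf w)=N_t^2+2N_t(x_t-\mathbf w^T\mathbf Y_t)+2\sigma^2\mathbf e^T\mathbf w$, and $E[N_t\mathbf Y_t\mid Y^{t-1}]=\sigma^2\mathbf e$.

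b) For $t\ge d$, the covariance matrix of $\mathbf Y_t$ is $\sigma^2I$. Hence $E\Lambda_t(\mathbf u)\ge\sigma^2\|\mathbf u\|^2\ge\sigma^2=E\Lambda_t(\mathbf e)$.

c) The same covariance gives $E\mathbf Y_t\mathbf Y_t^T\succeq\sigma^2I$, and hence the first claim. The second follows because the last $k-d+1\ge k/2$ vectors $\mathbf Y_t$ of block $i$ are independent of $Y^{ik-1}$. ∎

The least-squares estimator started at block $a\ge1$ is defined, for $i\ge a$, by
$$S_i(\mathbf u)=\lambda\|\mathbf u\|^2+\sum_{j=a}^if_j(\mathbf u),\qquad \mathbf w_i^{(a)}=\Pi_{\mathcal U}\Big(\arg\min_{\mathbf u\in\mathbb R^d}S_i(\mathbf u)\Big),\tag{3}$$
where $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. We allow any $0<\lambda\le1$. This covers both expressions in [2, (4)], which correspond to $\lambda=1$ and $\lambda=k^{-2}$.

*Lemma 2:* Let $C_1=G^2/(2\sigma^2)+24RGd^2B^4/\sigma^4$. For $1\le a\le b$ and $\mathbf u\in\mathcal U$,
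$$E\sum_{i=a+1}^b\Big[f_i(\mathbf w_{i-1}^{(a)})-f_i(\mathbf u)\Big]\le R^2+2RG+C_1(1+\log b).\tag{4}$$

*Proof:* Let $\mu_i=\min_{\mathcal U}S_i$. It suffices to show that, for $i>a$,
$$Ef_i(\mathbf w_{i-1}^{(a)})\le E[\mu_i-\mu_{i-1}]+\frac{C_1}{i-a}.\tag{5}$$
Indeed, (4) follows by summing (5), since $\mu_b\le S_a(\mathbf u)+\sum_{i=a+1}^bf_i(\mathbf u)$ and $S_a(\mathbf u)-\mu_a\le R^2+2RG$.

Put $\mathbf w=\mathbf w_{i-1}^{(a)}$, $m=i-a$, $\gamma=\lambda+m\sigma^2$, and $A=\lambda I+\sum_{j=a}^{i-1}H_j$. By (2), $\nabla S_{i-1}(\mathbf u)=2A(\mathbf u-\mathbf e)+2\gamma\mathbf e$, so
$$\arg\min S_{i-1}=(I-\gamma A^{-1})\mathbf e.\tag{6}$$

Suppose that $A\succeq\frac\gamma2I$. Then the eigenvalues of $I-\gamma A^{-1}$ lie in $[-1,1]$, so the vector (6) lies in $\mathcal U$ and equals $\mathbf w$. Whenever $\mathbf w+\mathbf v\in\mathcal U$,
$$S_i(\mathbf w+\mathbf v)\ge\mu_{i-1}+\frac\gamma2\|\mathbf v\|^2+f_i(\mathbf w)-G\|\mathbf v\|\ge\mu_{i-1}+f_i(\mathbf w)-\frac{G^2}{2\gamma}.$$
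Thus $f_i(\mathbf w)\le\mu_i-\mu_{i-1}+G^2/(2m\sigma^2)$.

Otherwise, we still have $f_i(\mathbf w)\le\min_{\mathcal U}f_i+2RG\le\mu_i-\mu_{i-1}+2RG$. Since $EA\succeq\gamma I$ by Lemma 1(c), this case requires $\|A-EA\|_F>\gamma/2$. The matrices $H_j$ and $H_l$ are independent when $|j-l|\ge2$. The expansion of $E\|A-EA\|_F^2$ therefore has at most $3m$ nonzero covariance terms, each at most $d^2B^4$. By Chebyshev's inequality, this case has probability at most
$$\frac{3md^2B^4}{(\gamma/2)^2}\le\frac{12d^2B^4}{m\sigma^4}.$$
Combining the two cases gives (5). ∎

### B. Algorithm and Complexity

The filter $\hat{\mathbf X}^*_{\mathrm{univ}}$ of [2], with block length $k$, operates as follows.

1) Set $\alpha=\sigma^2/(2G^2)$ and $p_1^{(1)}=1$. Output zero before block 2.

2) At each time $t$ in block $i\ge2$, output $(\mathbf w_{i-1}^*)^T\mathbf Y_t$, where
$$\mathbf w_{i-1}^*=\sum_{j<i}p_{i-1}^{(j)}\mathbf w_{i-1}^{(j)}\in\mathcal U.\tag{7}$$

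3) At the end of that block, compute
$$z_i^{(j)}=\alpha\big[f_i(\mathbf w_{i-1}^*)-f_i(\mathbf w_{i-1}^{(j)})\big],\qquad Z_i=\sum_{j<i}p_{i-1}^{(j)}\exp(z_i^{(j)}),$$
and update the probability vector by
$$p_i^{(i)}=\frac1i,\qquad p_i^{(j)}=\frac{i-1}{i}\cdot\frac{p_{i-1}^{(j)}\exp(z_i^{(j)})}{Z_i}\quad(j<i).\tag{8}$$

These are exactly the weights of [2], because the common factor $\exp(\alpha f_i(\mathbf w^*_{i-1}))$ cancels in (8). For fixed $d$, the running time is $O(n+(n/k)^2)$. Every squared error of the filter is at most $M=(K+R\sqrt d\,B)^2$.

### C. Main Theorem

*Theorem 1:* There is a constant $C$, depending only on $d,K,B,\sigma,R$, such that for all $n\ge2$ and all $x^n\in[-K,K]^n$, the filter $\hat{\mathbf X}^*_{\mathrm{univ}}$ satisfies

a) $R_{\mathrm A}(n)\le Ck\log n$ for every $k\ge2d$;

b) $R_{\mathrm A}(n)\le C\log^2n$ for $k=\lceil\log n\rceil$.

*Remark:* Part b) is [2, Theorem 1]. Part a) with $k=2d$ shows that the same filter attains the $O(\log n)$ rate of [5].

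The following lemma takes the place of exp-concavity.

*Lemma 3:* $E_iZ_i\le1$ for all $i\ge2$.

*Proof:* Put $\mathbf v_j=\mathbf w_{i-1}^{(j)}-\mathbf w_{i-1}^*$, so that $\sum_jp_{i-1}^{(j)}\mathbf v_j=\mathbf 0$ by (7). From (2) and the gradient bound,
$$z_i^{(j)}=-\alpha\nabla f_i(\mathbf w_{i-1}^*)^T\mathbf v_j-\alpha\mathbf v_j^TH_i\mathbf v_j,\qquad |z_i^{(j)}|\le\alpha G\|\mathbf v_j\|.\tag{9}$$
Taking expectations in $4R\,\mathbf e^TH_i\mathbf e=\mathbf e^T[\nabla f_i(R\mathbf e)-\nabla f_i(-R\mathbf e)]\le2G$ gives $2R\sigma^2\le G$. Hence $|z_i^{(j)}|\le2\alpha GR\le\frac12$.

Now apply $\exp(z)\le1+z+z^2$, which holds for $|z|\le1$, and average over $j$. The gradient terms in (9) cancel and $\alpha G^2=\sigma^2/2$, so
$$Z_i\le1+\alpha\sum_{j<i}p_{i-1}^{(j)}\,\mathbf v_j^T\Big(\frac{\sigma^2}2I-H_i\Big)\mathbf v_j.\tag{10}$$
The $p_{i-1}^{(j)}$ and $\mathbf v_j$ are functions of $Y^{ik-1}$. By Lemma 1(c), the sum has nonpositive conditional mean. ∎

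*Proof of Theorem 1:* a) Fix $[r,s]$ and $\mathbf u$ in (1). If $[r,s]$ contains no complete block, it has fewer than $2k$ points and the regret is at most $2kM$. Otherwise, let $a,\dots,b$ be its complete blocks. Fewer than $3k$ of its points lie outside blocks $a+1,\dots,b$, and they contribute at most $3kM$.

On the remaining points we may assume $\mathbf u\in\mathcal U$, by Lemma 1(b). By Lemma 1(a), these points contribute
$$k\,E\sum_{i=a+1}^b\big[f_i(\mathbf w_{i-1}^*)-f_i(\mathbf u)\big]=\frac k\alpha\,E\sum_{i=a+1}^bz_i^{(a)}+k\,E\sum_{i=a+1}^b\big[f_i(\mathbf w_{i-1}^{(a)})-f_i(\mathbf u)\big].\tag{11}$$
Iterating (8) from $p_a^{(a)}=1/a$ gives
$$1\ge p_b^{(a)}=\frac1b\prod_{i=a+1}^b\frac{\exp(z_i^{(a)})}{Z_i}.$$
Take logarithms and then expectations. Since $E\log Z_i\le EZ_i-1\le0$ by Lemma 3, we get $E\sum_{i=a+1}^bz_i^{(a)}\le\log b$. Lemma 2 bounds the last term of (11), and $b\le n$. Therefore
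$$R_{\mathrm A}(n)\le k\Big[3M+\frac{2G^2}{\sigma^2}\log n+R^2+2RG+C_1(1+\log n)\Big].$$

b) If $\lceil\log n\rceil\ge2d$, apply a). Otherwise $n<\exp(2d)$, and $R_{\mathrm A}(n)\le nM$ is bounded by a constant. Enlarging $C$ covers both cases. ∎

*Remark:* The proof allows $H_i$ to be singular, as it can be for discrete noise. It also avoids a delicate step in [2]. With $k=\log n$, the last term of [2, (12)] can have order $n^{1-c}/\log n$, where $c$ is the exponent in the eigenvalue tail bound. This is bounded only if $c\ge1$. However, if $x_t\equiv0$ and $\Pr(N_t=0)=1-\varepsilon$, then $H_i=0$ with probability $(1-\varepsilon)^{k+d-1}$, so $c$ can be arbitrarily small. Theorem 1 needs no condition on this exponent.

## IV. Concluding Remarks

We have proved the adaptive regret bound for Moon's filter using only the boundedness, independence, and first two moments of the noise. The reason no exp-concavity is needed is that the right side of (10) is linear in $H_i$, so the weights depend on curvature only through its conditional mean. A block of length $2d$ already supplies enough of it. With that block length, the filter asymptotically attains the mean-square error of the best switching FIR filter whenever the number of switches is $o(n/\log n)$.
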